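\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\rev}[1]{\ddot{\boldsymbol{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rE}{\mathsf{E}}

\begin{document}

\title{\emph{A Posteriori} Equivalence: A Direct Proof for Equalized
Gaussian ISI Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detection of a finite-length message sent over an equalized ISI channel
with white Gaussian noise is considered. Venkataramani and Erden showed
that if the equalizer followed by the matched filter of the target is a
positive multiple of the matched filter of the channel, then the
equalized channel has the same \emph{a posteriori} probabilities as a
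target channel with a suitable noise variance and input prior. We prove
this from one observation: in both channels the signal is the noise
covariance applied to the same sequence. The proof compares no distances
and never returns to the unequalized output. It applies to all
finite-energy channels and targets and all equalizers with bounded
frequency response, including those with spectral nulls, provided that
the target prior is normalizable. For finite codebooks with at least two
messages, the same observation shows that the filter condition is
necessary almost everywhere on the passband of the equalizer.
\end{abstract}

\begin{IEEEkeywords}
Intersymbol interference, channel shortening, MAP detection, colored
noise, Gaussian likelihood ratio.
\end{IEEEkeywords}

\section{Introduction}

Channel shortening has long been used to lower the cost of sequence
detection in intersymbol interference (ISI)
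\cite{forney,falconer,rusek.prlja}. The received signal is filtered and
passed to a detector built for a \emph{target channel} with white noise.
The filtered noise is usually colored, and the filtered response usually
differs from the target. Nevertheless, Venkataramani and Erden
\cite[Thm.~1]{ve} found a family of equalizers and targets for which the
detector, given a modified prior, computes the exact \emph{a posteriori}
probabilities (APPs). They named this property \emph{a posteriori
equivalence} (APE). Multiple-input channels are the subject of
\cite{vs}.

The proof in \cite{ve} goes through the unequalized output. It expands
the squared distances before and after equalization, combines them into
an identity, and inverts the equalizer to carry the APPs from one output
to the other. The shortest earlier route known to us replaces the
distances by Ungerboeck's metric \cite{ungerboeck,colavolpe} and matches
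coefficients, as in \cite[Sec.~II-B]{rusek.edfors} and
\cite[Sec.~III-A]{hu.rusek}. This shortens the algebra, but the APPs are
still computed before the equalizer and then transferred across it.

In this work we remove that detour. The idea is visible in one
dimension, where the density of $N(ra,r)$ relative to $N(0,r)$ is
\[
e^{az}\,e^{-ra^2/2}.
\]
The noise variance $r$ occurs only in a factor that is free of the
observation $z$, and such a factor can be absorbed into the prior. We
show that the equalized and target channels are two instances of this
model with the same $a$ and different $r$. The density formula is
classical: it is the Cameron--Martin formula \cite{cameron}, in the form
used for detection in colored noise \cite{grenander,kailath}. We include
its short proof. Our contribution is its application to APE.

The earlier arguments are already short, and for a finite block with an
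invertible equalizer the Ungerboeck route is about as long as ours. The
saving is in the ingredients. We need no identity between metrics, no
inverse filter and no sufficiency argument. The same calculation also
serves for the infinite output sequences of IIR filters, for which the
squared distances diverge.

Section~\ref{sec:review} recalls the equalized and target channels.
Section~\ref{sec:main} contains the proof, followed by a converse for
finite codebooks. In Section~\ref{sec:practical} we recover the
equal-energy designs of \cite[Thm.~2]{ve}, and
Section~\ref{sec:example} gives an example with a spectral null. The
approximate error-rate analysis in \cite[Thm.~3]{ve} is a separate
matter and is not treated here.

\subsection{Definitions and Notation}
\label{sec:notation}

We keep the notation of \cite{ve}. Sequences are indexed by the integers
and may be real or complex. We write $A(\omega)$ for the Fourier
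transform of $\bs a$, $\star$ for convolution, $\bs\delta$ for the unit
impulse, and $\ip{\bs a}{\bs b}=\sum_n a_n^*b_n$. With
$\ddot a_n=a_{-n}^*$, we have
\begin{equation}
\ip{\bs b}{\bs f\star\bs c}=\ip{\rev f\star\bs b}{\bs c}.
\label{eq:adjoint}
\end{equation}

By a \emph{noise} we mean a zero-mean stationary Gaussian sequence
$\bs\eta$ with bounded power spectral density, circularly symmetric in
the complex case. Its autocorrelation $\bs r$ is normalized per real
dimension. Thus $\Re\ip{\bs b}{\bs\eta}$ is Gaussian with variance
$\ip{\bs b}{\bs r\star\bs b}$, and
\begin{equation}
\rE\, e^{\Re\ip{\bs b}{\bs\eta}}=e^{\ip{\bs b}{\bs r\star\bs b}/2}.
\label{eq:mgf}
\end{equation}

If $\bs b$ has finite energy but infinite support, $\ip{\bs b}{\bs z}$
means $\lim_k\ip{\bs b^{(k)}}{\bs z}$ for fixed truncations with
$\sum_k\|\bs b-\bs b^{(k)}\|<\infty$. The variance above is at most a
constant times $\|\bs b\|^2$. Hence the limit exists almost surely and
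in mean square whenever $\bs z$ is a finite-energy sequence plus a
noise, and (\ref{eq:mgf}) remains valid.

\subsection{ISI Channel Model}

A message $\bs x=\{x_0,\dots,x_{M-1}\}$ with prior $P$ is received as
\begin{equation}
\bs y=\bs h\star\bs x+\bs w,
\label{eq:channel}
\end{equation}
where $\bs h$ has finite energy and $\bs w$ is a noise, independent of
$\bs x$, with autocorrelation $\sigma_w^2\bs\delta$ and $\sigma_w^2>0$.
The prior is arbitrary; if it is not discrete, read $P(\bs x)$ as
$P(d\bs x)$. The sign $\propto$ hides factors that do not depend on
$\bs x$. An expression such as $\ip{\bs h\star\bs x}{\bs y}$ is formed
from the inner products with the $M$ shifts of $\bs h$, so it is almost
surely defined for all $\bs x$ at once.

\section{Review of Linear Equalization}
\label{sec:review}

An equalizer $\bs f$ turns (\ref{eq:channel}) into the \emph{equalized
channel}
\begin{equation}
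\bs z=\bs f\star\bs y=\bs f\star\bs h\star\bs x+\bs u,
\qquad \bs u=\bs f\star\bs w.
\label{eq:equalized}
\end{equation}

\begin{defn}
The \emph{target channel} with response $\bs g$, noise variance
$\sigma_v^2>0$ and prior $\tilde P$ is
\begin{equation}
\tilde{\bs z}=\bs g\star\bs x+\bs v,
\label{eq:target}
\end{equation}
where $\bs x$ has distribution $\tilde P$ and $\bs v$ is an independent
noise with autocorrelation $\sigma_v^2\bs\delta$.
\end{defn}

\emph{Throughout the paper, $F(\omega)$ is bounded and $\bs g$ has
finite energy.} No filter need be causal or FIR. This includes the
setting of \cite{ve}, where $F$ has neither nulls nor singularities:
when $1/F$ is bounded, the filter condition (\ref{eq:filters}) below
forces $\bs g$ to have finite energy.

A standard choice of filters is the \emph{monic design}. For an input
spectrum $S_x>0$ with $1/S_x$ integrable, it has the form
\cite[Sec.~III]{ve}
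\begin{equation}
|G|^2=\frac{\lambda}{\sigma_w^2}|H|^2+\frac{\lambda}{S_x},
\qquad
F=\frac{\lambda}{\sigma_w^2}\frac{H^*}{G^*}
\label{eq:monic}
\end{equation}
with $\lambda>0$. Here $\bs g$ has finite energy and
$|F|^2\le\lambda/\sigma_w^2$. Note that $F$ vanishes wherever $H$ does.

\section{Sequence Detection for the Equalized Channel}
\label{sec:main}

We begin with the classical density formula. It involves the noise
covariance but not its inverse.

\begin{lem}
\label{lem:shift}
Let $\bs\eta$ be a noise with autocorrelation $\bs r$, and let $\bs a$
have finite energy. Relative to the distribution of $\bs\eta$, the
sequence $\bs r\star\bs a+\bs\eta$ has density
\[
\rho(\bs z)=e^{\Re\ip{\bs a}{\bs z}}\,e^{-\ip{\bs a}{\bs r\star\bs a}/2}.
\]
\end{lem}

\begin{IEEEproof}
For $\bs b$ of finite support, apply (\ref{eq:mgf}) to $\bs a+\bs b$ and
then to $\bs b$:
\begin{align*}
\rE\big[\rho(\bs\eta)e^{\Re\ip{\bs b}{\bs\eta}}\big]
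&=e^{\Re\ip{\bs b}{\bs r\star\bs a}+\ip{\bs b}{\bs r\star\bs b}/2}\\
&=\rE\, e^{\Re\ip{\bs b}{\bs r\star\bs a+\bs\eta}}.
\end{align*}
The two distributions have the same finite-dimensional moment generating
functions, so they are equal.
\end{IEEEproof}

\subsection{Equivalence of the Two Channels}

Given a sequence $\bs z$, a MAP detector built for the target channel
evaluates
\begin{equation}
P_T(\bs x|\bs z)\propto\tilde P(\bs x)
\exp\frac{2\Re\ip{\bs g\star\bs x}{\bs z}-\|\bs g\star\bs x\|^2}
{2\sigma_v^2}.
\label{eq:detector}
\end{equation}
This is the usual expression for the APP of (\ref{eq:target}), and it is
derived again in the proof below. We fix this version of the APP because
it will be evaluated at sequences that are not typical outputs of the
target channel.

\begin{defn}
The channels (\ref{eq:equalized}) and (\ref{eq:target}) are \emph{a
posteriori equivalent} if $P(\cdot|\bs z)=P_T(\cdot|\bs z)$ for almost
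every output $\bs z$ of the equalized channel.
\end{defn}

\begin{thm}[Venkataramani and Erden]
\label{thm:main}
Suppose that
\begin{equation}
\rev g\star\bs f=\alpha\rev h
\label{eq:filters}
\end{equation}
for some $\alpha>0$. Put $\sigma_v^2=\alpha\sigma_w^2$ and
$\bs s=\rev g\star\bs g-\alpha\rev h\star\bs h$, and let
\begin{equation}
\tilde P(\bs x)\propto P(\bs x)
\exp\frac{\ip{\bs x}{\bs s\star\bs x}}{2\sigma_v^2},
\label{eq:prior}
\end{equation}
assumed normalizable, as it always is for a finite codebook. Then the
equalized and target channels are \emph{a posteriori} equivalent.
\end{thm}

\begin{IEEEproof}
Let $\bs a=\bs g\star\bs x/\sigma_v^2$. Reversing and conjugating
(\ref{eq:filters}) gives $\rev f\star\bs a=\bs h\star\bs x/\sigma_w^2$.
For the two noises we therefore have
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & \bs r & \bs r\star\bs a & \ip{\bs a}{\bs r\star\bs a}\\ \hline
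\bs u & \sigma_w^2\,\bs f\star\rev f & \bs f\star\bs h\star\bs x
 & \|\bs h\star\bs x\|^2/\sigma_w^2\\
\bs v & \sigma_v^2\,\bs\delta & \bs g\star\bs x
 & \|\bs g\star\bs x\|^2/\sigma_v^2
\end{array}
\]
In each channel the signal is $\bs r\star\bs a$. By
Lemma~\ref{lem:shift} and Bayes' rule,
\begin{align}
P(\bs x|\bs z)&\propto e^{\Re\ip{\bs a}{\bs z}}\,
P(\bs x)\,e^{-\|\bs h\star\bs x\|^2/(2\sigma_w^2)},
\label{eq:app}\\
P_T(\bs x|\bs z)&\propto e^{\Re\ip{\bs a}{\bs z}}\,
\tilde P(\bs x)\,e^{-\|\bs g\star\bs x\|^2/(2\sigma_v^2)}.\nonumber
\end{align}
These agree by (\ref{eq:prior}), since
$\ip{\bs x}{\bs s\star\bs x}
=\|\bs g\star\bs x\|^2-\alpha\|\bs h\star\bs x\|^2$.
\end{IEEEproof}

\begin{rmk}
The proof applies unchanged to finite observation windows. Replace the
filters by matrices with $\bs G^*\bs F=\alpha\bs H^*$, and convolution
with $\bs r$ by the covariance matrix $\sigma_w^2\bs F\bs F^*$ or
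$\sigma_v^2\bs I$. The matrices may be rectangular and of any rank.
\end{rmk}

The argument in \cite{ve} starts from the fact that the equalizer loses
no information. Here that fact is a consequence.

\begin{cor}
\label{cor:lossless}
Under the hypotheses of Theorem~\ref{thm:main},
$P_T(\cdot|\bs z)=P(\cdot|\bs z)=P(\cdot|\bs y)$ almost surely. Hence
every MAP sequence or symbol detector for the target channel, when
applied to $\bs z$, is MAP optimal for (\ref{eq:channel}).
\end{cor}

\begin{IEEEproof}
Lemma~\ref{lem:shift}, applied to $\bs w$ and
$\bs h\star\bs x/\sigma_w^2$, shows that $P(\bs x|\bs y)$ is given by
(\ref{eq:app}) with $\ip{\bs h\star\bs x}{\bs y}/\sigma_w^2$ in place of
$\ip{\bs a}{\bs z}$. These two quantities are equal by
(\ref{eq:adjoint}) with $\bs c=\bs y$. That identity holds for finitely
supported $\bs b$ by the definition of $\bs f\star\bs y$. Conditionally
on the transmitted message, it extends to finite-energy $\bs b$ by
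mean-square continuity.
\end{IEEEproof}

\begin{cor}
The monic design (\ref{eq:monic}) achieves APE with $\sigma_v^2=\lambda$
and the prior (\ref{eq:prior}) for $S(\omega)=\lambda/S_x(\omega)$,
provided that this prior is normalizable.
\end{cor}

\begin{IEEEproof}
With $\alpha=\lambda/\sigma_w^2$, equation (\ref{eq:monic}) reads
$G^*F=\alpha H^*$ and $|G|^2-\alpha|H|^2=\lambda/S_x$.
\end{IEEEproof}

\subsection{Necessity of the Filter Condition}

Reading Lemma~\ref{lem:shift} in the other direction gives a converse,
which is not needed for any of the results above.

\begin{thm}
\label{thm:converse}
Let the support of $P$ be a finite codebook with at least two messages.
Fix $\sigma_v^2>0$ and put $\alpha=\sigma_v^2/\sigma_w^2$. Some prior
$\tilde P$ achieves APE if and only if $G^*F=\alpha H^*$ almost
everywhere on the passband $\{\omega:F(\omega)\ne0\}$.
\end{thm}

\begin{IEEEproof}
If the condition holds, set $H$ to zero outside the passband. This
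leaves (\ref{eq:equalized}) unchanged, and Theorem~\ref{thm:main}
applies.

Conversely, assume APE. Take codewords $\bs x\ne\bs x'$ and let
$\bs a=\bs g\star(\bs x-\bs x')/\sigma_v^2$. APE forces
$\tilde P(\bs x)$ and $\tilde P(\bs x')$ to be positive. By Bayes' rule
and (\ref{eq:detector}), the distribution of $\bs z$ given $\bs x$ has
density
\[
\frac{P(\bs x|\bs z)P(\bs x')}{P(\bs x'|\bs z)P(\bs x)}
=c\,e^{\Re\ip{\bs a}{\bs z}}
\]
relative to its distribution given $\bs x'$, where $c$ is constant. By
Lemma~\ref{lem:shift}, this weighting moves the mean by
$\sigma_w^2\bs f\star\rev f\star\bs a$. By (\ref{eq:equalized}), the
mean moves by $\bs f\star\bs h\star(\bs x-\bs x')$. Equating the
transforms yields
\[
F\,(F^*G-\alpha H)\,(X-X')=0
\]
almost everywhere. The last factor is a nonzero trigonometric
polynomial, so it has only finitely many zeros in a period.
\end{IEEEproof}

\section{Practical Considerations}
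\label{sec:practical}

For equal-energy signaling, such as PSK, there is a family of designs
that needs no change of prior.

\begin{thm}[Venkataramani and Erden]
\label{thm:family}
Let all messages have the same energy, and let
\[
G^*F=\alpha H^*,\qquad |G|^2=\alpha(|H|^2+\beta)
\]
with $\alpha>0$, $\beta$ real and $F$ bounded. Then APE holds with
$\sigma_v^2=\alpha\sigma_w^2$ and $\tilde P=P$. If $P$ is uniform on a
finite codebook, then almost surely the same messages maximize the
target likelihood at $\bs z$ and the true likelihood at $\bs y$.
\end{thm}

\begin{IEEEproof}
Here $\ip{\bs x}{\bs s\star\bs x}=\alpha\beta\|\bs x\|^2$ is constant,
so (\ref{eq:prior}) gives $\tilde P=P$. Apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:lossless}, noting that for a uniform prior the APPs
are proportional to the likelihoods.
\end{IEEEproof}

Every $\beta>-\inf_\omega|H(\omega)|^2$ is admissible, since
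$|F|^2=\alpha|H|^2/(|H|^2+\beta)$ is then bounded. The freedom to add a
multiple of the identity to the Gram matrix for constant-modulus inputs
was used earlier in sphere decoding \cite{cui}. Sequence detection after
the mean-square whitened matched filter, which corresponds to
$\beta=\sigma_w^2$ when $S_x=1$, is studied in \cite{magarini}.

\section{Example}
\label{sec:example}

Take the dicode channel $H=1-e^{-j\omega}$ with $\sigma_w^2=1/2$, a
finite codebook, and
\[
G=1-\tfrac12e^{-j\omega},\qquad
F=\frac{1-e^{j\omega}}{2-e^{j\omega}}.
\]
Then $G^*F=\frac12H^*$ and $|G|^2=\frac12|H|^2+\frac14$. This is the
monic design for $S_x=1$ and $\lambda=1/4$. Since $F(0)=0$, it lies
outside the no-null assumption of \cite{ve}. Theorem~\ref{thm:main}
still gives APE, with $\sigma_v^2=1/4$ and
$\tilde P(\bs x)\propto P(\bs x)e^{\|\bs x\|^2/2}$. For BPSK inputs the
prior is unchanged.

\section{Summary}

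Under the filter condition (\ref{eq:filters}), the signal in each of the
two channels is the noise covariance applied to
$\bs g\star\bs x/\sigma_v^2$. The two likelihood ratios therefore differ
by a function of the message alone, and the target prior cancels that
function. This proves the APE theorem for bounded equalizers,
finite-energy responses and normalizable target priors, without
inverting any filter. For finite codebooks with at least two messages,
it also identifies all such equalizer and target pairs that achieve APE.

\end{document}
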